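# Sparse Signals and Slow Tails: Sparsity Removes the Threshold Bias in Regression on Extreme Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on extreme covariates is usually learned from the $k$ largest observations. Its guarantees carry a bias term that vanishes only as fast as the tail approaches its limit, which may be logarithmically or worse. The Lasso for extremes exploits the sparsity of the limiting coefficient vector to reduce variance. This article asks whether sparsity can also remove the bias, and shows that it can. We fit the regression in several radial shells and take the affine combination of the fits that is closest to being sparse. This estimator competes with the best combination chosen by an oracle who knows the bias. The guarantee holds on most coordinates for every bias, and on all coordinates when the bias is not itself sparse. For a finite bias expansion with unknown, arbitrarily slow terms, the squared error is of order $1/n$, where $n$ is the full sample size. For a power series in an unknown slow function, it is $n^{-1+o(1)}$. Lower bounds show that the oracle inequality is sharp for biases in generic position.

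## 1 Introduction

Extreme value analysis estimates a limit from observations lying at a finite distance from it. Raising the threshold reduces the resulting bias but leaves fewer data. When convergence is slow, no threshold is satisfactory: a bias of order $1/\log t$ at level $t$ is still of order $1/\log n$ at the largest of $n$ Pareto observations.

Clémençon and Sabourin (2025) brought sparsity into this picture. In their model, the target is asymptotically linear in the angle of a large covariate vector, and their XLASSO algorithm estimates the limiting coefficient $\beta^*$ by a Lasso on the $k$ largest observations. The penalty controls the variance, while the threshold bias enters the guarantee as a separate term. In their simulated example, $\beta^*$ is sparse, and the bias is dense and decays like $1/\log t$.

**Purpose & contributions.** Sparsity is a property of the limit, and need not hold at any finite level. Can it therefore be used to locate the limit? Suppose that the fitted coefficients move along a line as the threshold increases. The data reveal the line, but not how much of it remains to be travelled. If the line contains only one sparse vector, that vector must be $\beta^*$.

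We turn this observation into an estimator, the *sparse jackknife*, and prove three results.

1. It satisfies a nonasymptotic oracle inequality with respect to all affine combinations of radial shells. One version needs no assumption on the bias (Theorem 3.1). The other controls the whole vector (Theorem 3.2).
2. It attains full-sample rates without knowing how, or how fast, the bias decays (Theorem 4.1). In an example where the squared error of XLASSO is at least of order $1/\log^2n$ for every tuning, it achieves $1/n$.
3. For biases in generic position, the oracle inequality is minimax optimal for every radial profile. For more concentrated biases it contains a term of order $\sqrt d$, which cannot be avoided (Theorem 5.1).

**Scope.** The dimension $d$ may be large compared with a usual number of extremes, but must be small compared with $n$. The full-sample rates require structure in the bias, and Remark 5.1 shows that some condition is necessary. The article is purely theoretical.

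**Related work.** Guarantees for regression on extreme covariates are given by Clémençon, Huet and Sabourin (2025), Clémençon and Sabourin (2025) and Leroux et al. (2026); see Engelke et al. (2026) for a review. These methods train above one threshold and leave its bias uncorrected. Bias correction for extremes often relies on the generalized jackknife of Schucany et al. (1971), as in Gomes et al. (2000); see also Fougères et al. (2015). The correction is then derived from a second-order condition with a negative index, which excludes slowly varying biases.

Using sparsity to separate a signal from a low-dimensional nuisance is an established idea. It underlies the decoder of Candès and Tao (2005) and the confounder adjustments of Sun et al. (2012) and Wang et al. (2017), which are the closest antecedents of our method. The theory of Wang et al. is asymptotic and concerns a fixed number of strong factors. Here the number of factors may grow and their strength may be arbitrarily small. Affine weights are also fitted on control units in synthetic control methods (Arkhangelsky et al., 2021), where the controls are known in advance. To our knowledge, none of these ideas has been applied to the threshold bias.

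**Outline.** Section 2 recalls the model. Section 3 defines the estimator and states the oracle inequalities. Section 4 derives rates, Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Notations

The norm $\|\cdot\|$ is Euclidean, and $\theta(x)=x/\|x\|$ is the angle of $x\ne0$. A vector is $s$-sparse if it has at most $s$ nonzero entries. For $T\subset\{1,\dots,d\}$, $\mathbb R^T$ is the space of vectors supported on $T$, and $v_T$ is the projection of $v$ on it. Observations are ordered so that $\|X_{(1)}\|\ge\dots\ge\|X_{(n)}\|$, with ties broken by index. The letters $c,C,C_0,C_1,\dots$ denote positive universal constants, and $\delta\in(0,1/2)$.

### 2.2 Sparse Linear Model on Extreme Covariates

**Assumption 2.1.** For an $s$-sparse $\beta^*\in\mathbb R^d$, with $1\le s\le d/2$,
$$Y_i=\langle\theta(X_i),\beta^*\rangle+b(X_i)+\varepsilon_i,\qquad \bar b(t):=\sup_{\|x\|\ge t}|b(x)|\xrightarrow[t\to\infty]{}0 .$$
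Given the covariates, the $\varepsilon_i$ are independent and satisfy $\mathbb E e^{z\varepsilon_i}\le e^{M^2z^2/2}$ for all real $z$.

This includes the sparse case of Assumption 5.1 in Clémençon and Sabourin (2025), where the noise is bounded. The risk at infinity is
$$R_\infty(\beta)=\limsup_{t\to\infty}\mathbb E\big[(Y-\langle\theta(X),\beta\rangle)^2\,\big|\,\|X\|>t\big].$$
Expanding the square gives $R_\infty(\beta)-R_\infty(\beta^*)\le\|\beta-\beta^*\|^2$, so we study the latter quantity.

XLASSO minimizes
$$\frac1{2k}\sum_{i\le k}\big(Y_{(i)}-\langle\theta(X_{(i)}),\beta\rangle\big)^2+\lambda\|\beta\|_1 .$$
The next example uses the bias function of the simulation study in that reference.

**Example 2.1 (A logarithmic barrier).** Let $d\ge3$ and $X=Re_I$, where $R$ is unit Pareto and $e_I$ is an independent, uniformly chosen basis vector. Let $\beta^*=-e_1$, let the noise be symmetric and independent of $X$, and let
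$$b(x)=\frac{\langle\theta(x),(1,\dots,1)\rangle}{\log(1+\|x\|)}.$$

The XLASSO criterion separates across coordinates. The first coordinate of its solution is either zero or is obtained by shrinking $-1+\bar a+\bar\varepsilon$ towards zero. Here $\bar a$ and $\bar\varepsilon$ average the bias and the noise over the retained points with $I=1$. With probability at least $1/2-1/n$, we have $\bar\varepsilon\ge0$ (if it is defined) and $\|X_{(1)}\|\le n^2$. For any $k$ and $n\ge2$, the error is then at least $1/\log(1+n^2)$ for all $\lambda>0$.

## 3 Extrapolation by Sparsity: the Sparse Jackknife

Apart from Lemmas 3.1 and 3.2, all probabilities in this section are conditional on the covariates.

### 3.1 Framework and Preliminaries

Cut the ordered sample into consecutive *blocks* of $m$ observations.

**Assumption 3.1 (Design).** In every block, $m^{-1}\sum_i\theta(X_i)\theta(X_i)^\top\succeq\mu I_d$, where $\mu>0$.

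This condition can be checked on the data. It allows the angle to depend on the radius.

**Lemma 3.1.** Suppose that the covariates are i.i.d., that $\mathbb E[\theta(X)\theta(X)^\top\mid\|X\|]\succeq2\mu I_d$, and that $m\ge4\mu^{-1}\log(nd/\delta)$. Then Assumption 3.1 holds with probability at least $1-\delta$.

Group consecutive blocks into $J$ *shells*, containing $n_1,\dots,n_J$ observations. Let $Z_j$ be the average of the ordinary least squares estimates computed in the blocks of shell $j$. By linearity,
$$Z_j=\beta^*+B_j+\xi_j, \tag{1}$$
where $B_j$ comes from the bias and $\xi_j$ from the noise. Put $\sigma_j^2=M^2/(\mu n_j)$. For $w\in\mathbb R^J$, write $Z(w)=\sum_jw_jZ_j$, define $B(w)$ and $\xi(w)$ likewise, and set
$$\nu(w)^2=\sum_j\sigma_j^2w_j^2,\qquad \mathcal W=\Big\{w\in\mathbb R^J:\sum_jw_j=1\Big\}.$$

Each $w\in\mathcal W$ is an extrapolation scheme with bias $B(w)$ and noise level $\nu(w)$. Our benchmark is the best trade-off between the two:
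$$\Omega(\Lambda)=\min_{w\in\mathcal W}\big\{\|B(w)\|^2+\Lambda\,\nu(w)^2\big\}. \tag{2}$$

Thresholding is one such scheme. If the first shells contain $k$ observations in total, giving them weights $n_j/k$ shows that
$$\Omega(\Lambda)\le\mu^{-1}\big\{\bar b(\|X_{(k)}\|)^2+\Lambda M^2/k\big\}.$$
Negative weights can do much better. If $B_j=a_j\psi$ for $j=1,2$, with $a_1\ne a_2$, then $w=(a_2,-a_1)/(a_2-a_1)$ cancels the bias exactly. The difficulty is that the differences between shells only carry information on $(a_2-a_1)\psi$, which does not determine $w$.

### 3.2 The Estimator

The sparse jackknife $(\hat w,\hat\beta)$ minimizes
$$F(w,\beta)=\|Z(w)-\beta\|^2+\Lambda\,\nu(w)^2-\sum_j\tau_jw_j^2 \tag{3}$$
over $w\in\mathcal W$ and $s$-sparse $\beta$. It is defined arbitrarily if there is no minimizer. Thus $\hat\beta$ keeps the $s$ largest entries, in absolute value, of the extrapolated vector $\tilde\beta=Z(\hat w)$.

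Criterion (3) is a least trimmed squares criterion (Rousseeuw, 1984) in which coordinates play the role of observations. Its last term is an errors-in-variables correction, as in Loh and Wainwright (2012). Set
$$J_\delta=J+\log(1/\delta),\qquad D=s\log(ed/s)+J_\delta .$$
For a large enough universal constant $C_0$, we consider two tunings.

- **(T1)** $\tau_j=0$ and $\Lambda\ge C_0(d+D)$.
- **(T2)** $\tau_j=\mathbb E\|\xi_j\|^2$ and $\Lambda\ge C_0(\sqrt{dJ_\delta}+D)$.

The first needs only upper bounds on $s$ and $M$. The second also needs the noise variances.

**Proposition 3.1 (The remaining bias is nearly sparse).** Let Assumptions 2.1 and 3.1 hold, with either tuning. With probability at least $1-\delta$, (3) has a minimizer, and
$$\|B(\hat w)_{T^c}\|^2+\Lambda\,\nu(\hat w)^2\le3\,\Omega(\Lambda),$$
where $T$ is the union of the supports of $\beta^*$ and $\hat\beta$.

### 3.3 Statistical Guarantees

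It remains to transfer this control to the coordinates in $T$. For most coordinates, this is always possible.

**Theorem 3.1 (Arbitrary bias).** Let Assumptions 2.1 and 3.1 hold, with either tuning, and let $\eta\in(0,1)$ satisfy $\eta d\ge4sJ$. There is a set $E$ of at most $\eta d$ coordinates, depending only on $\eta$ and $B_1,\dots,B_J$, such that with probability at least $1-\delta$,
$$\max_{l\notin E}|\tilde\beta_l-\beta^*_l|^2\le C\Big(\frac J{\eta d}+\frac{J+\log(d/\delta)}\Lambda\Big)\,\Omega(\Lambda).$$

The point is that $E$ does not depend on $\beta^*$. If the support is placed uniformly at random, each nonzero coefficient is covered with probability at least $1-\eta$, whatever the bias.

To cover all coordinates, we must exclude biases that look like signals. Call a subspace $L\subset\mathbb R^d$ *$\kappa$-spread* if
$$\|v_T\|\le\kappa\,\|v_{T^c}\|\qquad\text{for all }v\in L\text{ and }|T|\le2s .$$
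This is a null space property in the sense of Cohen, Dahmen and DeVore (2009). It holds for some finite $\kappa$ exactly when $L$ contains no nonzero $2s$-sparse vector, which is true of almost every subspace of dimension at most $d-2s$. The line through $(1,\dots,1)$ has $\kappa^2=2s/(d-2s)$, and generic subspaces behave similarly.

**Lemma 3.2 (Generic position).** If $d\ge CD$, a uniformly distributed subspace of dimension at most $J$ is $\kappa$-spread with $\kappa^2\le CD/d$, with probability at least $1-\delta$.

**Assumption 3.2 (Spread bias).** There is a $\kappa$-spread subspace $L$ with $\sum_j\operatorname{dist}(B_j,L)^2/\sigma_j^2\le D$.

The subspace $L$ is unknown, and nothing is assumed about the size or decay of the $B_j$.

**Theorem 3.2 (Oracle inequality).** Let Assumptions 2.1, 3.1 and 3.2 hold, with either tuning. With probability at least $1-\delta$,
$$\|\hat\beta-\beta^*\|^2\le C\Big(\kappa^2+\frac D\Lambda\Big)\,\Omega(\Lambda). \tag{4}$$
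In particular, if $\kappa\le1$ and (T2) is used with $\Lambda=C_0(\sqrt{dJ_\delta}+D/\kappa^2)$, then
$$\|\hat\beta-\beta^*\|^2\le C\min_{w\in\mathcal W}\Big\{\kappa^2\|B(w)\|^2+\big(D+\kappa^2\sqrt{dJ_\delta}\big)\,\nu(w)^2\Big\}. \tag{5}$$

In the generic case $\kappa^2\asymp D/d\le1$, tuning (T1) with $\Lambda=C_0(d+D)$ gives the same bound. Although (3) is not convex, the weights can then be found by a second-order cone program.

**Proposition 3.2 (Convex version).** Let the assumptions of Theorem 3.2 hold with (T1) and $\kappa\le1/2$. Let $(\check w,\check\beta)$ minimize
$$\|Z(w)-\beta\|+\frac{\|\beta\|_1}{4\sqrt s}+\sqrt\Lambda\,\nu(w)$$
over $\mathcal W\times\mathbb R^d$. With probability at least $1-\delta$, a best $s$-sparse approximation of $Z(\check w)$ satisfies (4).

## 4 Full-Sample Rates under Slowly Vanishing Bias

We now evaluate the benchmark (2) in a random design model.

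**Assumption 4.1.** Assumption 2.1 holds with i.i.d. observations. The radius $R=\|X\|$ is unbounded, $\mathbb E[\theta(X)\theta(X)^\top\mid R]\succeq2\mu I_d$, and
$$b(x)=\langle\theta(x),\gamma(\|x\|)\rangle$$
for a path $\gamma$ of length at most $V$ on the range of $R$. Blocks have size $m=\lceil4\mu^{-1}\log(nd/\delta)\rceil$, all shells have size $n/J$, and $Jm^2V^2\le M^2n$.

We take $n$ to be a multiple of $Jm$, which can be arranged by dropping observations before sorting. We consider two kinds of path. In both, all the functions and vectors are unknown to the estimator.

**(F) Finite expansion.** Here $\gamma(r)=\sum_{l=1}^qa_l(r)\psi_l$, where the functions $a_l$ have bounded variation and tend to zero. Define
$$\Gamma^{-1}=\min_{z\in\mathbb R^q}\mathbb E\Big(1-\sum_lz_la_l(R)\Big)^2,\qquad\Gamma_n=2\Gamma .$$
The constant $\Gamma$ is always finite: since $R$ is unbounded, a function vanishing at infinity cannot equal one almost surely.

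**(P) Power series.** Here $\gamma(r)=\sum_{l\ge1}A(r)^l\psi_l$ with $\|\psi_l\|\le V$. The function $A$ takes values in $[0,1/2]$ and decreases to zero, and $A(R)$ has a continuous positive density on some interval $(0,u_0)$. Take $J=\lceil\log^2n\rceil$, fix any $\epsilon>0$, and put $\Gamma_n=n^\epsilon$.

Neither case restricts the speed of decay. In case (P), the path may span all of $\mathbb R^d$.

**Proposition 4.1 (Size of the oracle).** Let Assumption 4.1 hold, and let $\bar\gamma_j$ be the average of $\gamma(\|X_i\|)$ over shell $j$. Suppose that $n\ge n_0$ and, in case (F), that $J\ge J_0$. With probability at least $1-2\delta$, Assumption 3.1 holds and
$$\sum_j\frac{\|B_j-\bar\gamma_j\|^2}{\sigma_j^2}\le1,\qquad\Omega(\Lambda)\le5\Lambda\,\frac{\Gamma_nM^2}{\mu n}\quad\text{for all }\Lambda\ge1 .$$
The numbers $n_0$ and $J_0$ depend only on $\delta$, $\epsilon$, the law of $R$ and the functions $a_l$ or $A$.

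Combining this with Theorems 3.1 and 3.2 gives the rates. For the third statement below, Lemma 3.2 is applied, given the covariates, to the span of $\bar\gamma_1,\dots,\bar\gamma_J$.

**Theorem 4.1 (Full-sample rates).** Under the conditions of Proposition 4.1, use (T1) with $\Lambda=C_0(d+D)$. Each of the following holds with probability at least $1-4\delta$.

1. *Arbitrary directions.* If $D\le d$ and $\eta d\ge4sJ$, then, with $E$ as in Theorem 3.1,
$$\max_{l\notin E}|\tilde\beta_l-\beta_l^*|^2\le C\Big(\frac J\eta+\log\frac d\delta\Big)\frac{\Gamma_nM^2}{\mu n}.$$
2. *Spread directions.* In case (F), if $\psi_1,\dots,\psi_q$ span a $\kappa$-spread subspace, then
$$\|\hat\beta-\beta^*\|^2\le C\big\{D+\kappa^2(d+D)\big\}\frac{\Gamma M^2}{\mu n}.$$
3. *Generic directions.* Suppose that $d\ge CD$ and that the $\psi_l$ are the images of fixed vectors under a uniformly random orthogonal matrix, independent of the covariates. Then
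$$\|\hat\beta-\beta^*\|^2\le C\Big(s\log\frac{ed}s+J+\log\frac1\delta\Big)\frac{\Gamma_nM^2}{\mu n}.$$

Up to the factor $\Gamma_n$ and the additive term $J$, the last bound is the usual rate for sparse regression with $n$ observations and no bias.

**Example 4.1 (Example 2.1, continued).** This is case (F) with $q=s=1$, $\mu=1/(2d)$ and $\kappa^2=2/(d-2)$. With $a(r)=1/\log(1+r)$, we have $\Gamma=\mathbb Ea(R)^2/\operatorname{Var}a(R)$. For fixed $d$ and $J\ge J_0$, the squared error of the sparse jackknife is $O_{\mathbb P}(1/n)$. The same holds with $1/\log\log(e+r)$ in place of $a(r)$.

## 5 Lower Bounds

Consider fixed covariates with distinct radii and with equality in Assumption 3.1. Let the noise be $N(0,M^2)$. Take $b(x)=\langle\theta(x),B_j\rangle$ on the radial range of shell $j$, and $b=0$ elsewhere. The vectors $Z_j\sim N(\beta^*+B_j,\sigma_j^2I_d)$ are then independent and sufficient, so the following bounds apply to every estimator based on the whole sample.

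**Theorem 5.1 (Optimality).**

1. Let $K$ be any positive semidefinite $J\times J$ matrix, and let $C_3s\log(ed/s)/d\le\kappa^2\le1$. Consider any estimator $\bar\beta$, possibly depending on $K$ and $\kappa$. There exist an $s$-sparse $\beta^*$ and vectors $B_j$ with $\kappa$-spread span, satisfying $\|B(w)\|^2\le w^\top Kw$ for all $w$, such that with probability at least $1/3$,
$$\|\bar\beta-\beta^*\|^2\ge c\min_{w\in\mathcal W}\big\{\kappa^2w^\top Kw+s\log(e/\kappa^2)\,\nu(w)^2\big\}.$$
2. Let $J=2$, $\sigma_1=\sigma_2=\sigma$, $d\ge8s$ and $\kappa^2\ge8s/d$. For any estimator $\bar\beta$, there exist an $s$-sparse $\beta^*$ and vectors $B_1,B_2$ with $\kappa$-spread span, satisfying $\Omega(\Lambda)\le5\Lambda\sigma^2$ for all $\Lambda$, such that with probability at least $1/3$,
$$\|\bar\beta-\beta^*\|^2\ge\kappa^2\sqrt d\,\sigma^2/320 .$$

When $\kappa^2\asymp s\log(ed/s)/d$ and $J_\delta\le s\log(ed/s)$, the first statement matches (5) up to constants for every $K$. A single estimator, which does not know $K$, is thus minimax for all radial profiles at once. In the second statement an oracle could cancel the bias with bounded weights. The term $\kappa^2\sqrt d$ in (5) is therefore a real cost of learning the weights.

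**Remark 5.1 (Sparse biases cannot be removed).** Suppose that a bias direction $\psi\neq0$ is $2s$-sparse, and write $\psi=\beta'-\beta''$ with $\beta',\beta''$ both $s$-sparse. Take $R$ and $a$ as in Example 4.1. The two models
$$(\beta^*,\gamma)=(\beta',\,a\psi)\qquad\text{and}\qquad(\beta^*,\gamma)=\big(\beta'',\,(a+\mathbf 1_{[0,t]})\psi\big)$$
coincide on $\{\|x\|\le t\}$. Both are of type (F), with $\Gamma$ and $V$ bounded as $t\to\infty$. Their samples are within total variation distance $n\mathbb P(R>t)$, which tends to zero with $t$ large. No estimator is uniformly consistent over this family, so finiteness of $\kappa$ is necessary in Theorem 4.1(2).

## 6 Conclusion

In a sparse tail model, the coefficients that vanish at infinity measure how far the data are from the limit. This is enough to choose an extrapolation scheme nearly as well as an oracle who knows the bias, and it can replace an arbitrarily slow rate by a parametric one. We leave open the regime $d>n$, the optimal dependence on $J$ in (5), and the effect of rank-standardizing the covariates.

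## Appendix A. Proofs for Section 3

### A.1 Deviations of the noise

Let $W$ denote the matrix of angles in a block. We have $\xi_j=A_j\varepsilon$, where $A_j$ acts only on shell $j$ and
$$A_jA_j^\top=(m/n_j)^2\sum_{\text{blocks of shell }j}(W^\top W)^{-1}\preceq(\mu n_j)^{-1}I_d .$$
Let $\Xi$ be the $d\times J$ matrix with columns $\xi_j/\sigma_j$. For a unit vector $z\in\mathbb R^J$, it follows that $\Xi z=Q\varepsilon/M$ with $QQ^\top\preceq I_d$. Hence $\mathbb P(\langle y,\Xi z\rangle>t)\le e^{-t^2/2}$ for every unit vector $y$.

Let $\Pi$ be the projection on a fixed subspace of dimension $p$. Take $1/4$-nets of the two unit spheres, of sizes at most $9^p$ and $9^J$. A union bound gives, with probability at least $1-e^{-x}$,
$$\|\Pi\,\Xi\|_{\mathrm{op}}^2\le8\{(p+J)\log9+x\}. \tag{6}$$

Moreover, $\|Q^\top Q\|_{\mathrm{op}}\le1$ and $\|Q^\top Q\|_F\le\sqrt d$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) therefore gives
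$$\big|\|\Xi z\|^2-\mathbb E\|\Xi z\|^2\big|\le C(\sqrt{dx}+x)$$
with probability at least $1-2e^{-x}$. A $1/4$-net in $z$ yields $\|\Xi^\top\Xi-\mathbb E\,\Xi^\top\Xi\|_{\mathrm{op}}\le C(\sqrt{dJ_\delta}+J_\delta)$ with probability at least $1-\delta/4$.

For $|T|=2s$, let $\Pi_T$ be the projection on $\mathbb R^T+\operatorname{span}(B_1,\dots,B_J)$. Apply (6) to these at most $(ed/s)^{2s}$ subspaces, to the $d$ coordinate axes, and to $\mathbb R^d$. Note that $\xi(w)=\Xi z$ for $z_j=\sigma_jw_j$, and that $\|z\|=\nu(w)$. We obtain an event of probability at least $1-\delta$ on which, for all $w$, $T$ and $l$,
$$\begin{aligned}
\|\Pi_T\xi(w)\|^2&\le C_1D\,\nu(w)^2,\\
\xi(w)_l^2&\le C_1\{J+\log(d/\delta)\}\,\nu(w)^2,\\
\|\xi(w)\|^2&\le C_1(d+D)\,\nu(w)^2,\\
\Big|\|\xi(w)\|^2-\sum_jw_j^2\,\mathbb E\|\xi_j\|^2\Big|&\le C_1(\sqrt{dJ_\delta}+D)\,\nu(w)^2 .
\end{aligned} \tag{7}$$
We may assume $C_1\ge1$, and we take $C_0\ge16C_1$. Sections A.2 to A.5 work on this event.

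### A.2 Proof of Proposition 3.1

For a feasible pair $(w,\beta)$, put $u=\beta^*-\beta+B(w)$. Then
$$F(w,\beta)=\|u\|^2+\Lambda\nu(w)^2+2\langle u,\xi(w)\rangle+\Big(\|\xi(w)\|^2-\sum_j\tau_jw_j^2\Big).$$
Under either tuning, (7) bounds the last bracket by $\Lambda\nu(w)^2/4$ in absolute value. Since $u$ lies in the range of some $\Pi_T$,
$$2|\langle u,\xi(w)\rangle|\le\tfrac12\|u\|^2+2C_1D\nu(w)^2\le\tfrac12\|u\|^2+\tfrac14\Lambda\nu(w)^2 .$$
Consequently,
$$\tfrac12\big\{\|u\|^2+\Lambda\nu(w)^2\big\}\le F(w,\beta)\le\tfrac32\big\{\|u\|^2+\Lambda\nu(w)^2\big\}.$$

Thus $F$ is coercive on a closed feasible set and has a minimizer. Comparing it with $(w^\circ,\beta^*)$, where $w^\circ$ attains (2), gives $\|\hat u\|^2+\Lambda\nu(\hat w)^2\le3\Omega(\Lambda)$. Finally, $\hat u$ coincides with $B(\hat w)$ outside the two supports. ∎

### A.3 Proof of Theorem 3.1

We use the reweighting lemma of M. B. Cohen et al. (2015), and include a short proof. It states that for each $\alpha>0$ there is $\omega\in[0,1]^d$, with at most $J/\alpha$ entries different from one, such that
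$$\omega_lv_l^2\le\alpha\sum_i\omega_iv_i^2\qquad\text{for all }l\text{ and all }v\in\operatorname{span}(B_1,\dots,B_J). \tag{8}$$

Write $B(w)_l=\langle g_l,w\rangle$. For $\rho>0$, let $G(t)=\rho I_J+\sum_le^{t_l}g_lg_l^\top$. The function $\log\det G(t)-\alpha\sum_lt_l$ is coercive on $(-\infty,0]^d$. At a minimizer, the numbers $\ell_l=e^{t_l}g_l^\top G(t)^{-1}g_l$ satisfy $\ell_l\le\alpha$, with equality whenever $t_l<0$. Since $\sum_l\ell_l\le J$, at most $J/\alpha$ of the $t_l$ are negative. By Cauchy–Schwarz,
$$e^{t_l}\langle g_l,w\rangle^2\le\alpha\,w^\top G(t)w .$$
Letting $\rho\to0$ along a sequence for which $(e^{t_l})_l$ converges proves (8).

Take $\alpha=J/(\eta d)\le1/(4s)$, $E=\{l:\omega_l<1\}$ and $v=B(\hat w)$. Summing (8) over the set $T$ of Proposition 3.1 shows that $T$ carries at most half of $\sum_i\omega_iv_i^2$. This sum is therefore at most $2\|v_{T^c}\|^2\le6\Omega(\Lambda)$. By (8), $v_l^2\le6\alpha\Omega(\Lambda)$ for $l\notin E$.

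Since $\tilde\beta-\beta^*=v+\xi(\hat w)$ and $\nu(\hat w)^2\le3\Omega(\Lambda)/\Lambda$, the second line of (7) completes the proof. ∎

### A.4 Proof of Theorem 3.2

Both $\hat\beta$ and $\beta^*$ are supported on $T$, and $\hat\beta$ is at least as close to $\tilde\beta$ as $\beta^*$ is. Hence
$$\|\hat\beta-\beta^*\|\le2\|(\tilde\beta-\beta^*)_T\|\le2\|B(\hat w)_T\|+2\sqrt{C_1D}\,\nu(\hat w). \tag{9}$$
Let $\Pi_L$ be the projection on $L$. Assumption 3.2 and Cauchy–Schwarz give, for all $w$,
$$\|B(w)-\Pi_LB(w)\|\le\sqrt D\,\nu(w). \tag{10}$$
Applying the spread property to $\Pi_LB(\hat w)$, we get
$$\|B(\hat w)_T\|\le\kappa\|B(\hat w)_{T^c}\|+(1+\kappa)\sqrt D\,\nu(\hat w).$$
Inserting this into (9), and using Proposition 3.1 and $\Lambda\ge D$, proves (4). Substituting the stated value of $\Lambda$ gives (5). ∎

### A.5 Proof of Proposition 3.2

Write $\Omega=\Omega(\Lambda)$. By (7) and (10), for all $w\in\mathcal W$,
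$$\|Z(w)-\beta^*-\Pi_LB(w)\|\le\tfrac12\sqrt\Lambda\,\nu(w).$$
Put $h=\check\beta-\beta^*$ and $v=\Pi_LB(\check w)$. Comparison with $(w^\circ,\beta^*)$ yields
$$\|v-h\|+\frac{\|\beta^*+h\|_1-\|\beta^*\|_1}{4\sqrt s}+\tfrac12\sqrt\Lambda\,\nu(\check w)\le\|B(w^\circ)\|+\tfrac32\sqrt\Lambda\,\nu(w^\circ)\le2\sqrt\Omega .$$

Let $S$ be the support of $\beta^*$. We have $\|\beta^*+h\|_1-\|\beta^*\|_1\ge\|h\|_1-2\sqrt s\|h_S\|$ and $\|h_S\|\le\kappa\|v\|+\|v-h\|$. With $H=\|v-h\|+\|h\|_1/(2\sqrt s)$, this gives
$$H+\sqrt\Lambda\,\nu(\check w)\le4\sqrt\Omega+\kappa\|v\| .$$

Let $U$ index the $s$ largest entries of $h$ in absolute value. Then
$$\|h_{U^c}\|^2\le\|h_U\|_1\|h_{U^c}\|_1/s\le\|h\|_1^2/(4s),$$
so that $\|v\|\le(1+\kappa)\|v_{U^c}\|\le\frac32H$. It follows that $H/4+\sqrt\Lambda\,\nu(\check w)\le4\sqrt\Omega$.

Inequality (9) also holds for $\check w$ and the thresholded vector, with $T$ defined accordingly. The bound $\|B(\check w)_T\|\le\kappa\|v\|+\sqrt D\,\nu(\check w)$ then gives (4). ∎

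### A.6 Proofs of Lemmas 3.1 and 3.2

Given the radii, the angles are independent. The matrix Chernoff bound (Tropp, 2012) concerns a sum of independent positive semidefinite $d\times d$ matrices of norm at most one. If the mean of the sum dominates $aI_d$, the sum dominates $(a/2)I_d$ with probability at least $1-de^{-a/8}$. Taking $a=2m\mu$ and a union bound over blocks proves Lemma 3.1.

For Lemma 3.2, represent the subspace as the range of a standard Gaussian $d\times q$ matrix $G$, with $q\le J$. The argument for (6) gives $\|(Gz)_T\|^2\le CD\|z\|^2$ for all $z$ and $|T|\le2s$, with probability at least $1-\delta/2$. With the same probability, the smallest singular value of $G$ is at least $\sqrt d-\sqrt q-\sqrt{2\log(2/\delta)}\ge\sqrt d/2$ (Davidson and Szarek, 2001). If $d/D$ is large enough, then $\|(Gz)_{T^c}\|^2\ge d\|z\|^2/8$, and the claim follows. ∎

## Appendix B. Proof of Proposition 4.1

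**Reduction to shell averages.** Work on the event of Lemma 3.1. In a given block, let $g$ be the average of the vectors $\gamma(\|X_i\|)$, and let $\ell$ be the length of the path over that block. The least squares coefficient of the bias differs from $g$ by $(W^\top W)^{-1}W^\top e$, where
$$e_i=\langle\theta(X_i),\gamma(\|X_i\|)-g\rangle .$$
Since $|e_i|\le\ell$, this difference has norm at most $\ell/\sqrt\mu$.

Averaging over blocks gives $\|B_j-\bar\gamma_j\|\le mV_j/(n_j\sqrt\mu)$, where $V_j$ is the length of the path over shell $j$. As $\sum_jV_j\le V$,
$$\sum_j\frac{\|B_j-\bar\gamma_j\|^2}{\sigma_j^2}\le\frac{Jm^2V^2}{M^2n}\le1 .$$

It now suffices to find, with probability at least $1-\delta$, a vector $w\in\mathcal W$ such that
$$\Big\|\sum_jw_j\bar\gamma_j\Big\|\le V/n,\qquad J\|w\|^2\le\Gamma_n . \tag{11}$$
Indeed, (11) gives $\nu(w)^2\le\Gamma_nM^2/(\mu n)$ and $\|B(w)\|\le V/n+\nu(w)$. The bound on $\Omega$ follows because $V^2\le M^2n$, $\mu\le1$ and $\Gamma_n\ge1$.

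**Case (F).** After removing redundant functions, we may assume that $1,a_1,\dots,a_q$ are linearly independent in $L^2$ of the law of $R$. Let $\mathcal F$ be their span. For $f\in\mathcal F$, write $\bar f_j$ for its average over shell $j$ and $\operatorname{TV}(f)$ for its total variation.

The space $\mathcal F$ is finite-dimensional, so $\operatorname{TV}(f)^2\le K_0\,\mathbb Ef(R)^2$ on $\mathcal F$ for some $K_0$. By the law of large numbers, for $n\ge n_0$ and with probability at least $1-\delta$,
$$\frac1n\sum_if(\|X_i\|)^2\ge\frac34\,\mathbb Ef(R)^2\qquad\text{for all }f\in\mathcal F .$$
The within-shell variances of $f$ sum to at most $\operatorname{TV}(f)^2$. For $J\ge J_0:=4K_0$, the definition of $\Gamma$ then gives
$$\frac1J\sum_j\bar f_j^{\,2}\ge\frac12\,\mathbb Ef(R)^2\ge\frac{f(\infty)^2}{2\Gamma}.$$

Hence $(\bar f_j)_j\mapsto f(\infty)$ is a well-defined linear form, represented by a vector $w$ with $J\|w\|^2\le2\Gamma$. Taking $f=1$ shows that $w\in\mathcal W$. Taking $f=a_l$ shows that $\sum_jw_j\bar\gamma_j=0$. This proves (11).

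**Case (P).** Fix $u<\min(u_0,1/484)$ so small that $2\log(484)/\log(1/u)<\epsilon$, and put $q=\lceil2\log n/\log(1/u)\rceil$. Divide $[u/2,u]$ into $2q+2$ intervals of length $h=u/(4q+4)$, and keep every other one. Call the retained intervals $I_0,\dots,I_q$.

The variable $A(R)$ falls in each $I_l$ with probability at least a constant multiple of $1/\log n$. Since $J\ge\log^2n$, a Chernoff bound shows that for $n\ge n_0$, with probability at least $1-\delta$, each $I_l$ receives at least $2n/J$ observations. These observations are consecutive in the radial order because $A$ is monotone. They therefore include a whole shell, say shell $j_l$.

Let $p$ be a real polynomial of degree at most $q$, and let $\bar p_j$ be the average of $p(A(\|X_i\|))$ over shell $j$. By the intermediate value theorem, $\bar p_{j_l}=p(x_l)$ for some $x_l\in I_l$. These points satisfy $x_l\le u$ and $|x_l-x_{l'}|\ge|l-l'|h$. Lagrange interpolation gives
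$$|p(0)|\le\max_l|\bar p_{j_l}|\sum_{l=0}^q\frac{(u/h)^q}{l!\,(q-l)!}=\frac{\{8(q+1)\}^q}{q!}\max_l|\bar p_{j_l}|\le22^q\max_l|\bar p_{j_l}|,$$
where we used $(q+1)^q/q!\le e^q$.

By duality, there is $w$ supported on $\{j_0,\dots,j_q\}$, with $\|w\|_1\le22^q$, such that $\sum_jw_j\bar p_j=p(0)$ for all such $p$. Thus $w\in\mathcal W$, and $w$ cancels the first $q$ terms of the series. On the selected shells, the remainder of the series has norm at most $Vu^q$. Therefore
$$\Big\|\sum_jw_j\bar\gamma_j\Big\|\le V(22u)^q\le Vu^{q/2}\le V/n .$$
Finally, $J\|w\|^2\le J\cdot484^q\le n^\epsilon$ for $n\ge n_0$, by the choice of $u$. This proves (11). ∎

## Appendix C. Proof of Theorem 5.1

**Statement 1.** Let $d_0$ be the smallest integer $d_0\ge s$ such that $d_0\kappa^2\ge C_3s\log(ed_0/s)$. Then $C_3s/\kappa^2\le d_0\le d$. Together with minimality, this gives
$$s\log(e/\kappa^2)\le d_0\kappa^2\le2C_3\,s\log(ed_0/s). \tag{12}$$

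Put $\Sigma_0=\operatorname{diag}(\sigma_j^2)$. Let $w^\circ$ minimize $w^\top(K+d_0\Sigma_0)w$ over $\mathcal W$, with minimum $\Omega_K$. The first-order condition reads $(K+d_0\Sigma_0)w^\circ=\Omega_K\mathbf 1$. Define
$$f=Kw^\circ/\sqrt{\Omega_K},\qquad g=d_0\Sigma_0w^\circ/\sqrt{\Omega_K}.$$
Then $f+g=\sqrt{\Omega_K}\,\mathbf 1$ and $g^\top\Sigma_0^{-1}g\le d_0$. By Cauchy–Schwarz, $\langle f,w\rangle^2\le w^\top Kw$ for all $w$.

Let $\zeta$ have independent standard Gaussian entries on the first $d_0$ coordinates, and zeros elsewhere. Draw the bias as $B_j=f_j\,\zeta/\sqrt{2d_0}$. Chebyshev's inequality and the argument for (6) show that, for $C_3$ large, with probability at least $9/10$,
$$d_0/2\le\|\zeta\|^2\le2d_0,\qquad\max_{|T|\le2s}\|\zeta_T\|^2\le C_2\,s\log(ed_0/s)\le\kappa^2d_0/4 .$$
On this event the bias is admissible: its span is $\kappa$-spread and $\|B(w)\|^2\le w^\top Kw$.

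Restrict $\beta^*$ to the first $d_0$ coordinates and integrate over $\zeta$. The first $d_0$ rows of the matrix $(Z_1,\dots,Z_J)$ are then independent, with laws $N(\beta^*_l\mathbf 1,\Sigma)$, where $\Sigma=\Sigma_0+ff^\top/(2d_0)$. The other rows are pure noise. By sufficiency, this amounts to observing $\beta^*+N(0,vI_{d_0})$, where
$$\frac1v=\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\frac{2f^\top\Sigma^{-1}f+2g^\top\Sigma_0^{-1}g}{\Omega_K}\le\frac{6d_0}{\Omega_K}.$$

We now use the classical Fano bound for sparse Gaussian means (see Raskutti et al., 2011). If $d_0/s$ exceeds a universal constant, then every estimator has squared error at least $c\,v\,s\log(ed_0/s)$, with probability at least $1/2$, for some $s$-sparse mean. By (12), this error is at least $c'\kappa^2\Omega_K$, and
$$\kappa^2\Omega_K\ge\min_{w\in\mathcal W}\big\{\kappa^2w^\top Kw+s\log(e/\kappa^2)\,\nu(w)^2\big\}.$$
Discarding the inadmissible values of $\zeta$ costs probability at most $1/10$. Some admissible value therefore gives this error with probability at least $2/5$.

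**Statement 2.** Put $t^2=\sigma^2/(20\sqrt d)$ and $h^2=\kappa^2dt^2/4$. Let $\psi=(h,t\zeta_2,\dots,t\zeta_d)$, where the $\zeta_l$ are independent random signs. For $|T|\le2s$,
$$\|\psi_T\|^2\le h^2+2st^2\le\kappa^2dt^2/2\le\kappa^2\|\psi_{T^c}\|^2,$$
so the line through $\psi$ is $\kappa$-spread. Consider the two hypotheses
$$\beta^*=0,\ \ (B_1,B_2)=(\psi,2\psi)\qquad\text{and}\qquad\beta^*=he_1,\ \ (B_1,B_2)=(0,\psi).$$
The weights $(2,-1)$ and $(1,0)$ respectively cancel the bias, so $\Omega(\Lambda)\le5\Lambda\sigma^2$ in both cases.

The first row of $(Z_1,Z_2)$ has the same law under both hypotheses. The other rows are independent, and each is an equal mixture of $N(\pm ta,\sigma^2I_2)$, with $a=(1,2)$ or $a=(0,1)$. Their joint $\chi^2$-divergence from pure noise is at most
$$\cosh(5t^2/\sigma^2)^d-1\le e^{1/32}-1 .$$
The two mixtures are thus within total variation distance $\sqrt{e^{1/32}-1}<1/5$ of each other.

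By Le Cam's two-point argument, any estimator errs by at least $h/2$ with probability at least $2/5$, under one of the hypotheses and for some choice of signs. Since $h^2/4=\kappa^2\sqrt d\,\sigma^2/320$, the proof is complete. ∎
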